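\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[left=1in,right=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\tk}{\widetilde{k}}
\allowdisplaybreaks

\begin{document}

\title{\bf A Short Proof of Error Control for the STRAW Procedure in Large-Scale Spatial Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When signals cluster in space, a multiple testing procedure can gain power by weighting each $p$-value according to the local frequency of signals. The main theorem of Wang, Yan \& Li (2023) states that their oracle STRAW procedure, which selects such weights from a one-parameter family, asymptotically controls the false discovery rate (FDR) and the false discovery proportion (FDP). We give a short, self-contained proof that covers independent and weakly dependent tests at once. A deterministic inequality bounds the excess FDP by an integral, and one variance calculation bounds the mean of that integral. The original statement omits conditions that its proof uses, and counterexamples show that it is false as printed. We write those conditions out and prove both conclusions under them, with a weaker requirement on the number of signals.
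\end{abstract}

\section{Introduction}

Brain imaging, climate science and genetics all produce large arrays of tests indexed by location. The usual error criterion for such arrays is the FDR of Benjamini \& Hochberg (1995), and a convenient way to bring location into their BH procedure is to weight the $p$-values (Genovese {\it et al.,} 2006). The LAWS procedure of Cai {\it et al.} (2022) takes as its weight the prior odds of a signal at each location. The STRAW procedure of Wang, Yan \& Li (2023), hereafter WYL, raises these odds to a power chosen to maximize the number of discoveries. Theorem 1 of WYL asserts asymptotic control of the FDR and the FDP when the odds are known.

The proof in WYL passes through three auxiliary algorithms and three lemmas. It takes the independent case from Genovese {\it et al.} (2006), and for the dependent case it refers to a proof in Xia {\it et al.} (2020). The underlying method is that of Liu (2013) and Liu \& Shao (2014). The latter paper treats the unweighted BH procedure for $t$-statistics, and its argument is the most direct one we know and the closest to ours. It proves a uniform law of large numbers for the count of false rejections, using separate bivariate tail estimates for strongly and weakly correlated pairs and Chebyshev's inequality along a tuned, subexponential grid of thresholds.

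Recent work on Gaussian dependence does not supply a shortcut. Dobriban (2026) showed that BH can exceed its nominal level for correlated two-sided tests. Shang \& Guo (2026) and Wei (2026) obtained dimension-free FDR bounds, the latter for arbitrary correlations and also for fixed weights, but these bounds exceed the nominal level by a factor that does not tend to one.

In this paper, we keep the second-moment strategy of Liu \& Shao (2014) and make three changes. First, a pathwise integral inequality (Lemma 1) removes the grid of thresholds and the uniform law. Second, one elementary inequality (Lemma 2), valid for all correlations and all pairs of cutoffs, replaces the tail asymptotics. Third, we work directly with the STRAW rejection set, so that no auxiliary procedure or earlier FDR theorem is needed. The selected power, which the proof in WYL treats as a constant, is allowed to be random.

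Both lemmas have relatives. Liu (2013) integrates deviation probabilities over thresholds. Wei (2026, inequality (3.4)) uses monotonicity to bound a threshold crossing by an integrated count, at the cost of a factor $e$; Lemma 1 centers and squares the count, and so loses nothing in the level. Lemma 2 is a weak form of the hypercontractive inequality of Nelson (1973), which we prove directly with the polar formula of Craig (1991).

Section 2 describes the procedure and states the assumptions and the theorem. Section 3 shows why the printed statement has to be amended, and Section 4 discusses scope. The proof is in Appendix A.1.

\section{Statistical Methods}

\subsection{Problem Formulation}

Number the locations $1,\dots,m$. Location $i$ has a $p$-value $p_i$ and a random state $\theta_i$, equal to $0$ under the null and $1$ otherwise. Write $\theta=(\theta_1,\dots,\theta_m)$. The local sparsity levels $\pi_i=\Pr(\theta_i=1)$ are known, and all distributions may change with $m$. Put
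\[
G(x)=2\{1-\Phi(x)\},\qquad z_i=G^{-1}(p_i)=\Phi^{-1}(1-p_i/2).
\]
If a procedure makes $R$ rejections, its FDP is the number of rejected nulls divided by $\max\{R,1\}$, and $\FDR=\E(\FDP)$. The target level $\alpha\in(0,1)$ is fixed.

\subsection{Weighting Strategy and Threshold Selection}

For $k>0$ define
\[
w_i(k)=\Big(\frac{\pi_i}{1-\pi_i}\Big)^{1/k},\qquad
W_k=\sum_{i=1}^m(1-\pi_i)w_i(k),\qquad
u_i(k)=\frac{\alpha\,w_i(k)}{W_k}.
\]
Let $p^{(j)}(k)$ be the $j$th smallest of the weighted $p$-values $p_i/w_i(k)$, with $p^{(0)}(k)=0$. As in WYL, $k$ is selected from a fixed set $\mathcal K$ of $L+1$ points in $[B_1,B_2]$, where $B_1>0$.

\begin{algorithm}[ht]
\begin{enumerate}[1.]
\item For each $k\in\mathcal K$, compute $l_k=\max\{0\le j\le m: W_k\,p^{(j)}(k)\le\alpha j\}$.
\item Choose $\tk\in\mathcal K$ that maximizes $l_k$.
\item Reject at every location with $p_i/w_i(\tk)\le p^{(l_{\tk})}(\tk)$.
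\end{enumerate}
\caption{The oracle STRAW procedure of WYL}
\end{algorithm}

We use only two properties of Algorithm 1:
\begin{gather}
\text{every rejected } i \text{ satisfies } p_i\le R\,u_i(\tk); \label{sc}\\
R\ge \#\{i: p_i\le u_i(\tk)\}. \label{low}
\end{gather}
Property \eqref{sc} is the self-consistency of Blanchard \& Roquain (2008). It holds because a rejected $i$ has $p_i\le l_{\tk}\,u_i(\tk)$, and $l_{\tk}\le R$. For \eqref{low}, if the right side equals $j\ge1$, then $W_{\tk}\,p^{(j)}(\tk)\le\alpha\le\alpha j$, so $j\le l_{\tk}\le R$.

\begin{remark}
WYL truncate the weighted $p$-values at $1$. If $W_k>\alpha m$ for all $k\in\mathcal K$, this changes nothing, since no value of $1$ or more can satisfy the inequality in step 1. Otherwise $j=m$ satisfies that inequality for some $k$, and the truncated procedure rejects every hypothesis whatever the data. Algorithm 1 therefore coincides with the printed procedure except in this degenerate case.
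\end{remark}

\subsection{Error Control for the Oracle STRAW Procedure}

WYL state their theorem under two assumptions.
\begin{enumerate}
\item[(A1)] $\sum_i(1-\pi_i)\ge cm$ and $\Var(\sum_i\theta_i)=O(m^{1+\zeta})$, with $c>0$ and $0\le\zeta<1$.
\item[(A2)] For some $\rho,\delta>0$, the set $\mathbb S_\rho=\{i:\E(z_i)\ge(\log m)^{(1+\rho)/2}\}$ has at least $\{1/(\sqrt{\pi}\alpha)+\delta\}(\log m)^{1/2}$ elements.
\end{enumerate}
These say nothing about the dependence among the $p$-values given the states, and Section 3 shows that they do not imply the theorem. The conditions on which the argument of WYL relies can be stated as follows. All constants are nonrandom and free of $m$.
\begin{enumerate}
\item[(B1)] $\xi\le\pi_i\le1-\xi$ for all $i$ and some $\xi>0$.
\item[(B2)] $\Var\{\sum_i w_i(k)\theta_i\}=o(m^2)$ for each $k\in\mathcal K$.
\item[(B3)] Given $\theta$, each null $p$-value is uniform, and each pair of distinct null $p$-values is distributed as $(G(|X|),G(|Y|))$, where $(X,Y)$ is standard bivariate normal with some correlation $r_{ij}$. Moreover $|r_{ij}|\le r<1$, and at most $Cm^{1+\kappa}$ ordered pairs have $|r_{ij}|>(\log m)^{-2-\gamma}$, where $\gamma>0$ and $\kappa<(1-r)/(1+r)$.
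\item[(B4)] For some $\rho>0$, the number of indices with $\E(z_i\mid\theta)\ge(\log m)^{(1+\rho)/2}$ and $\Var(z_i\mid\theta)\le C$ tends to infinity in probability.
\end{enumerate}

\begin{remark}
Each condition corresponds to a place in the original proof.
\begin{enumerate}[(a)]
\item (B1) is invoked explicitly in the proof of Lemma 3 of WYL.
\item (B2) is the weighted form of (A1). Step 2 of their proof of Theorem 1 uses it with the stronger rate $O(m^{1+\zeta})$. It follows from (A1) and (B1) whenever the states are nonnegatively correlated.
\item (B3) includes their independent case, with $r_{ij}=0$. Its correlation bounds are condition (C1) of Liu \& Shao (2014), restricted to the nulls and with the large correlations counted in total instead of row by row. Conditions of this type are imposed by Cai {\it et al.} (2022) and by Xia {\it et al.} (2020), from whom WYL take the dependent case. Dependence involving non-null $p$-values is unrestricted.
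\item (B4) is (A2) read conditionally on the states, with any diverging count in place of a multiple of $(\log m)^{1/2}$. The variance bound holds for unit-variance normal statistics. It justifies the passage from means to observed values that opens their proof of Lemma 3.

The unconditional reading of (A2) also gives (B4) in the usual mixture model, where the law of $z_i$ given $\theta$ depends only on $\theta_i$ and has bounded variance. The null mean of $z_i$ is below $1$, so $\E(z_i\mid\theta_i=1)\ge\E(z_i)$ on $\mathbb S_\rho$. The count in (B4) is thus at least $N=\sum_{i\in\mathbb S_\rho}\theta_i$, and $\E N\ge\xi|\mathbb S_\rho|$. By Chebyshev's inequality $N$ diverges provided $\Var(N)=o(|\mathbb S_\rho|^2)$, for example when the states are independent.
\end{enumerate}
\end{remark}

\begin{theorem}
Under (B1)--(B4), Algorithm 1 satisfies
\[
\limsup_{m\to\infty}\FDR\le\alpha
\qquad\text{and}\qquad
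\lim_{m\to\infty}\Pr(\FDP\le\alpha+\varepsilon)=1\quad\text{for every }\varepsilon>0.
\]
The same holds if step 2 is replaced by any data-dependent choice of $\tk\in\mathcal K$.
\end{theorem}

Appendix A.1 contains the proof, and Appendix A.2 extends it to a continuous range of $k$.

\section{Counterexamples to the Printed Statement}

This section is not used in the proof. We take the values from the simulations of WYL, namely $\alpha=0.1$ and $\mathcal K=\{0.5,0.75,\dots,5\}$, and put $p_i=G(|X_i|)$. Unless stated otherwise, the $X_i$ are independent $N(\theta_i\log m,1)$ given $\theta$, so that all non-null $p$-values are below $m^{-2}$ with probability tending to one. Each scenario satisfies (A1), (B1), and (A2) with $\rho=1/2$ on either reading. In Scenarios 2--4 every $W_k$ exceeds $\alpha m$, so truncation plays no role there.

\medskip\noindent
{\bf Scenario 1: truncation.} Let the states be independent with $\pi_i=0.01$. Then $W_1=0.01m\le\alpha m$. By Remark 1 the truncated procedure rejects everything, and its FDR tends to $0.99$.

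\medskip\noindent
{\bf Scenario 2: (A1) in place of (B2).} Let $4$ divide $m$, and split the locations into two equal groups. Toss a fair coin. On heads, the first group is null and the second is non-null. On tails, a uniformly chosen half of each group is non-null. The sparsity levels are $1/4$ and $3/4$, and there are always exactly $m/2$ nulls.

Put $x=9^{1/k}$. Then $mu_i(k)$ equals $8\alpha/(3+x)$ in the first group and $8\alpha x/(3+x)<1$ in the second. Hence $A_k=\sum_i(1-\theta_i)u_i(k)$ equals $4\alpha/(3+x)$ on heads and $2\alpha-4\alpha/(3+x)$ on tails. By the Glivenko--Cantelli theorem,
\[
\#\{i:p_i\le j\,u_i(k)\}=m/2+jA_k+o_P(m)\quad\text{uniformly in }1\le j\le m.
\]
Since $l_k$ is the largest $j$ for which this count is at least $j$, we get $l_k/m=1/\{2(1-A_k)\}+o_P(1)$. Therefore
\[
\FDP=1-\frac{m}{2l_{\tk}}+o_P(1)=\max_{k\in\mathcal K}A_k+o_P(1).
\]
The maximum is $0.4/(3+9^{1/5})>0.087$ on heads and $0.2-0.4/84>0.195$ on tails. The limiting FDR exceeds $0.14$, and both conclusions fail.

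\medskip\noindent
{\bf Scenario 3: (B3) omitted.} Let the states be independent with $\pi_i=1/2$, so that $u_i(k)=0.2/m$, and let all null $X_i$ equal a single standard normal variable. With probability tending to $0.2$, all $p$-values are at most $0.2$. Every hypothesis is then rejected, and $\FDP=1/2+o_P(1)$.

\medskip\noindent
{\bf Scenario 4: (A2) in place of (B4).} Take independent tests with $\pi_i=1/2$, but let a non-null $X_i$ equal $m^3$ with probability $m^{-2}$ and $0$ otherwise. With probability tending to one, every non-null $p$-value equals $1$ and is not rejected. With probability tending to $1-e^{-0.1}$, some null has $p_i\le0.2/m$. When both events occur, $\FDP=1$.

\section{Discussion}

The proof separates the two sources of randomness. Without (B2), it still gives $\FDP\le A_{\tk}+o_P(1)$, where $A_k=\sum_i(1-\theta_i)u_i(k)$ depends only on the states and has mean $\alpha$. For a single fixed $k$, as in LAWS, the FDR conclusion therefore does not need (B2). Scenario 2 shows that selecting $k$ from the data changes this, because the selection favors large values of $A_k$.

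Normality enters only through Lemma 2, so the theorem holds for any uniform null $p$-values that satisfy the same pairwise inequality. We do not treat estimated sparsity levels, which are also outside Theorem 1 of WYL. Nor do we treat maximization over all $k\in(0,\infty)$, which they introduce as motivation and then replace by the finite set $\mathcal K$.

\section{Appendix}

\subsection*{A.1 Proof of Theorem 1}

The first lemma expresses the fact that a nondecreasing count which is too large at one threshold stays too large at nearby thresholds. Write $x_+=\max\{x,0\}$.

\begin{lemma}
Let $V$ be nondecreasing on $(0,\infty)$, and suppose that $V(\tau)\ge F\tau$ for some $\tau>0$ and $F\in[0,1]$. Then, for every $A\ge0$,
\[
(F-A)_+^3\le3\int_\tau^\infty\Big(\frac{V(t)}{t}-A\Big)_+^2\,\frac{dt}{t}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 1]
We may assume $F>A$. For $t\ge\tau$ we have $V(t)/t\ge F\tau/t$. Substituting $x=F\tau/t$ and using $x\le1$, we find that the integral is at least $\int_A^F(x-A)^2\,dx/x\ge(F-A)^3/3$.
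\end{proof}

\begin{lemma}
Let $(X,Y)$ be standard bivariate normal with correlation in $[-v,v]$, where $0\le v<1$. For $a,b\in(0,1]$,
\[
\Pr\{G(|X|)\le a,\ G(|Y|)\le b\}\le\frac{(ab)^{1/(1+v)}}{1-v}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2]
Write $a=G(x)$, $b=G(y)$ and $\lambda=1/(1+v)$. The covariance matrix has eigenvalues at most $1+v$ and determinant at least $1-v^2$. So the density of $(X,Y)$ is at most the $N(0,\lambda^{-1}I_2)$ density multiplied by $(1+v)/\sqrt{1-v^2}\le1/(1-v)$. The probability is therefore at most $G(\sqrt\lambda\,x)\,G(\sqrt\lambda\,y)/(1-v)$.

In polar coordinates a standard normal variable is $T\cos U$, where $\Pr(T\ge t)=e^{-t^2/2}$ and $U$ is an independent uniform angle. Hence
\begin{equation}\label{polar}
G(x)=\E\exp\{-x^2/(2\cos^2U)\},\qquad x\ge0.
\end{equation}
Since $\lambda\le1$, Jensen's inequality gives $G(\sqrt\lambda\,x)\le G(x)^\lambda=a^\lambda$, and likewise for $y$.
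\end{proof}

\begin{proof}[\bf Proof of Theorem 1]
Let $K=\{(1-\xi)/\xi\}^{1/B_1}$. For $k\ge B_1$, (B1) gives $1/K\le w_i(k)\le K$ and $\xi m/K\le W_k\le Km$. With $M=K^2/(\alpha\xi)$, it follows that
\begin{equation}\label{ub}
\frac1{Mm}\le u_i(k)\le\frac Mm .
\end{equation}
Define
\[
V_k(t)=\sum_{i=1}^m(1-\theta_i)\,I\{p_i\le t\,u_i(k)\},\qquad
A_k=\sum_{i=1}^m(1-\theta_i)\,u_i(k).
\]
The null $p$-values are uniform, so $\E\{V_k(t)\mid\theta\}\le tA_k$. Also $\E A_k=\alpha$, and $\Var(A_k)\to0$ for $k\in\mathcal K$ by (B2). Fix an integer $n\ge1$, and let $m$ be large.

\medskip
{\bf Step 1: $\Pr(R<n)\to0$.} Put $y_m=\frac12(\log m)^{(1+\rho)/2}$. With probability tending to one, $\theta$ is such that at least $n$ indices are counted in (B4). Condition on such a $\theta$ and take the first $n$ of them. By Chebyshev's inequality, all of them have $z_i\ge y_m$ with probability at least $1-nC/y_m^2\to1$. By \eqref{polar} and \eqref{ub}, they then satisfy $p_i\le e^{-y_m^2/2}\le1/(Mm)\le u_i(\tk)$, and \eqref{low} gives $R\ge n$.

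\medskip
{\bf Step 2: the variance of $V_k(t)$.} Fix $k$ and $t\ge1$, and condition on $\theta$. Then $V_k(t)$ is a sum over the nulls of indicators with means $a_i=\min\{t\,u_i(k),1\}$, and $1/(Mm)\le a_i\le Mt/m$. If $|r_{ij}|\le v<1$, Lemma 2 bounds the covariance of the $i$th and $j$th indicators by
\[
a_ia_j\Big\{\frac{(a_ia_j)^{-v/(1+v)}}{1-v}-1\Big\}\le\Big(\frac{Mt}{m}\Big)^2h(v),
\qquad h(v)=\frac{(Mm)^{2v/(1+v)}}{1-v}-1 .
\]
Use $v=r$ for the exceptional pairs in (B3), and $v=v_m=(\log m)^{-2-\gamma}$ for the others. The variances sum to at most $Mt$, so
\begin{equation}\label{var}
\Var\{V_k(t)\mid\theta\}\le Mt+M^2D_mt^2,\qquad D_m=h(v_m)+Cm^{\kappa-1}h(r).
\end{equation}
The two terms of $D_m$ are $O\{(\log m)^{-1-\gamma}\}$ and $O(m^{\kappa-(1-r)/(1+r)})$, so $D_m\log m\to0$. For $t\ge Mm$ every $a_i$ equals $1$, and the variance is zero.

\medskip
{\bf Step 3: integration.} Let
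\[
J_k=\int_n^\infty\Big(\frac{V_k(t)}{t}-A_k\Big)_+^2\,\frac{dt}{t}.
\]
Since $\E\{V_k(t)\mid\theta\}\le tA_k$, Tonelli's theorem and \eqref{var} give
\[
\E J_k\le\int_n^{Mm}\frac{\E\,\Var\{V_k(t)\mid\theta\}}{t^3}\,dt
\le\frac Mn+M^2D_m\log(Mm)=\frac Mn+o(1).
\]
By \eqref{sc}, $V_{\tk}(R)\ge\FDP\cdot R$. On the event $R\ge n$, Lemma 1 with $\tau=R$ therefore yields $(\FDP-A_{\tk})_+^3\le3J_{\tk}$. By a union bound and Markov's inequality,
\[
\Pr(\FDP>\alpha+2\varepsilon)\le\Pr(R<n)+\sum_{k\in\mathcal K}\Big\{\Pr(A_k>\alpha+\varepsilon)+\frac{3\,\E J_k}{\varepsilon^3}\Big\}
\le\frac{3M(L+1)}{n\varepsilon^3}+o(1).
\]
Letting $m\to\infty$ and then $n\to\infty$ proves the FDP statement. The FDR statement follows from $\FDR\le\alpha+\varepsilon+\Pr(\FDP>\alpha+\varepsilon)$.
\end{proof}

\subsection*{A.2 A Continuous Range of the Tuning Parameter}

If (B2) holds for every fixed $k\ge B_1$, then Theorem 1 holds for any measurable choice of $\tk\in[B_1,\infty)$. In particular, $L$ may grow with $m$.

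By (B1), the derivative of $\log u_i(k)$ with respect to $1/k$ is at most $2\log\{(1-\xi)/\xi\}$ in absolute value. Given $\eta>0$, there is thus a finite set $\mathcal K'\subset[B_1,\infty)$, not depending on $m$, that always contains a point $k'$ with $u_i(\tk)\le(1+\eta)u_i(k')$ for all $i$. Then \eqref{sc} gives $V_{k'}((1+\eta)R)\ge\FDP\cdot R$. Steps 1 and 2 are unchanged. In Step 3, apply Lemma 1 with $\tau=(1+\eta)R$ and $F=\FDP/(1+\eta)$, and sum over $\mathcal K'$. This gives $\Pr\{\FDP>(1+\eta)(\alpha+2\varepsilon)\}\to0$ for all $\eta,\varepsilon>0$, as required.

\section*{References}

\begin{description}
\item Benjamini, Y. \& Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\sl Journal of the Royal Statistical Society, Series B}, {\bf 57}, 289--300.
\item Blanchard, G. \& Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\sl Electronic Journal of Statistics}, {\bf 2}, 963--992.
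\item Cai, T. T., Sun, W., \& Xia, Y. (2022). LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. {\sl Journal of the American Statistical Association}, {\bf 117}, 1370--1383.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. {\sl Proceedings of IEEE MILCOM '91}, 571--575.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. {\sl arXiv:2607.12208}.
\item Genovese, C. R., Roeder, K., \& Wasserman, L. (2006). False discovery control with $p$-value weighting. {\sl Biometrika}, {\bf 93}, 509--524.
\item Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. {\sl The Annals of Statistics}, {\bf 41}, 2948--2978.
\item Liu, W. \& Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. {\sl The Annals of Statistics}, {\bf 42}, 2003--2025. (Conditions are numbered as in arXiv:1310.4371.)
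\item Nelson, E. (1973). The free Markoff field. {\sl Journal of Functional Analysis}, {\bf 12}, 211--227.
\item Shang, Z. \& Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. {\sl arXiv:2611.32898}.
\item Wang, P., Yan, P., \& Li, C. (2023). STRAW: structure-adaptive weighting procedure for large-scale spatial multiple testing. {\sl arXiv:2309.15699}.
\item Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. {\sl arXiv:2611.40273}.
\item Xia, Y., Cai, T. T., \& Sun, W. (2020). GAP: a general framework for information pooling in two-sample sparse inference. {\sl Journal of the American Statistical Association}, {\bf 115}, 1236--1250.
\end{description}

\end{document}
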